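\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathrm{maxcut}}

\title{Validation Performance Bounds for All Convex Loss Functions\\
from Finitely Many Suboptimal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A classifier trained with one loss function can be used for bounding the predictions of a classifier trained with another.
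We ask how many $L_2$-regularized models must be trained in order to bound the predictions of \emph{all} convex losses at once.
For $n$ training instances and normalized accuracy $\eps$, the worst-case answer is $\exp\Theta((\eps^{-1}\log n)^{2/3})$, whatever the dimension, when $n$ is large and $\eps$ is below $1/\sqrt{\log n}$ by a constant factor.
For Lipschitz losses with a bounded regularization parameter it is $\exp\Theta(\eps^{-2/3})$.
A deterministic algorithm attains these numbers, and under Gap-ETH the exponent of its running time is optimal even for one validation instance.
We apply the result to selecting a loss with a global guarantee, and show that the fat-shattering dimension of this selection grows only as $\gamma^{-1/2}$ in the margin $\gamma$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Anyone who builds a linear or kernel classifier chooses a loss function and a regularization parameter.
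The parameter is usually tuned with care, while the loss is picked from a short list such as the hinge, logistic and exponential losses.
This leaves it open whether some other convex loss would have a smaller validation error, or would reverse a prediction that matters.
Convex losses form an infinite-dimensional family, so it is not obvious that a finite amount of training can settle this.

Suzuki, Ogawa, Shinmura and Takeuchi~\cite{Suzuki14} showed that a \emph{suboptimal model} confines the unknown optimal model to a ball.
They used the ball in two ways: for certifying the validation error over a continuum of regularization parameters, and for making inferences on logistic regression from a trained SVM.
Together, these two uses suggest the question of this paper.
\emph{How many models have to be trained so that the model of every convex loss, with every regularization parameter, is close to one of them?}

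We determine the logarithm of this number up to a constant factor.
With the normalization and in the parameter range given below, it is of order $(\eps^{-1}\log n)^{2/3}$ for all losses, and $\eps^{-2/3}$ for Lipschitz losses with a bounded regularization parameter.

Our approach is to describe a loss by the sorted list of the dual coefficients that it produces, which we call its \emph{profile}.
One trained model then gives a ball for every other profile, and the radius is a Euclidean seminorm of the difference between the two profiles.
The obstacle is that this seminorm depends on how the trained model ranks the training instances, and the ranking can change abruptly from one model to the next.
We overcome it with a covering procedure that works for seminorms varying arbitrarily from point to point.

The closest earlier guarantees are the validation error paths of~\cite{Suzuki14,Shibagaki15,Ndiaye19}, in which the loss is fixed and one scalar varies.
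Finite-dimensional families of losses are tuned in~\cite{Barratt18,Streeter19}, and the sample complexity of tuning finitely many hyperparameters is studied in~\cite{Le26}.
NP-hardness is known for learning a linear loss over a cube under a general convex validation criterion~\cite{Streeter19}, and for tuning the Lasso~\cite{Sharma26}.
The set of solutions over a nonparametric family of objectives is a classical object in portfolio theory~\cite{Dybvig82,Post03} and robust regression~\cite{Gilstein83}, where its shape and membership tests were studied.
The exponent $2/3$ is familiar from the metric entropy of the convex hull of a rectifiable curve~\cite{Ball90,Carl97}.
That theory concerns a linear image of the profiles, which is what we would have if the ranking were frozen.

Our contribution consists of an algorithm (Theorem~\ref{theo:main}), a matching lower bound on the number of models (Theorem~\ref{theo:packing}), a matching conditional lower bound on time (Theorem~\ref{theo:hardness}), and the exact order of the statistical capacity of loss selection (Theorem~\ref{theo:fat}).
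We know of no earlier sharp bound on the size of this family of models or on the cost of searching it.

\section{Problem Setup and Basic Idea}
\label{sec:setup}

\paragraph{Notations}
We write $[n]:=\{1,\ldots,n\}$ and $u_+:=\max\{u,0\}$.
For $q\in\RR^n$, the vector $q^\uparrow$ is $q$ sorted increasingly.
The set of $n\times n$ doubly stochastic matrices is $\cB$.
By Birkhoff's theorem and the rearrangement inequality,
\begin{align}
 \label{eq:rearrangement}
 \min_{P\in\cB}\ q^\top Pa=(q^\uparrow)^\top a
 \qquad\text{whenever } a_1\ge\cdots\ge a_n.
\end{align}

\paragraph{Problem setup}
Let $\{(x_i,y_i)\}_{i\in[n]}$ be a training set with $y_i\in\{\pm1\}$, and let $\phi$ be a feature map into the unit ball of a Hilbert space $\cF$.
Put $z_i:=y_i\phi(x_i)$.
We write $Zw:=(z_i^\top w)_{i\in[n]}$ for the vector of margins, and $Z^\top\alpha:=\sum_i\alpha_iz_i$.
A \emph{loss} is any convex nonincreasing function $\ell:\RR\to\RR$; Appendix~\ref{app:additional} extends the algorithm to arbitrary convex losses.
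For $C>0$, let
\begin{align}
 \label{eq:problem}
 w^*_{\ell,C}:=\arg\min_{w\in\cF}\ \frac12\|w\|^2+C\sum_{i\in[n]}\ell(z_i^\top w).
\end{align}
A vector $w$ solves \eqref{eq:problem} if and only if $w=Z^\top\alpha$ with $\alpha_i\in-C\,\partial\ell(z_i^\top w)$ for all $i$.
Such an $\alpha$ is nonnegative, and we call it a \emph{coefficient vector} of $w$.

Rescaling the loss can multiply $w$ and $\alpha$ by any common positive factor (see Lemma~\ref{lemm:profile}(i)), so the scale must be fixed.
For $\nu\in[1/n,1]$, define
\begin{align*}
 \cW_\nu:=\Bigl\{w^*_{\ell,C}\ \Big|\ \text{it has a coefficient vector with }
 \sum_i\alpha_i\le1\text{ and }\max_i\alpha_i\le\frac1{\nu n}\Bigr\},
 \qquad
 L:=\log_2\Bigl(1+\frac1\nu\Bigr),
\end{align*}
where $\ell$ and $C$ are unrestricted.
The two extreme values of $\nu$ are the main cases.
\begin{itemize}
 \item For $\nu=1/n$ we have $L=\log_2(n+1)$. Every solution of \eqref{eq:problem}, for every loss and every $C\in(0,\infty)$, is a positive multiple of a member of $\cW_{1/n}$.
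 \item For $\nu=1$ we have $L=1$. The solutions for $1$-Lipschitz losses and $C\le C_{\max}$ form exactly the set $nC_{\max}\cW_1$.
\end{itemize}
Throughout the paper the accuracy satisfies $0<\eps\le L^{-1/2}$, and we put
\begin{align*}
 H:=(L/\eps)^{2/3}.
\end{align*}
The condition on $\eps$ is equivalent to $H\ge L$. In particular, $H\ge1$.

\paragraph{Basic idea}
The set of \emph{profiles} is the polytope
\begin{align*}
 \cA_\nu:=\Bigl\{a\in\RR^n\ \Big|\ \frac1{\nu n}\ge a_1\ge\cdots\ge a_n\ge0,\ \sum_ia_i\le1\Bigr\}.
\end{align*}
For a profile $a$, let $w_a$ be the point of smallest norm in $K_a:=\{Z^\top Pa\mid P\in\cB\}$.
Finding it is a convex quadratic program, which we count as training one model.

\begin{lemm}
 \label{lemm:profile}
 (i) A vector $\alpha\ge0$ is a coefficient vector of $w=Z^\top\alpha$ for some $\ell$ and $C$ if and only if, with $q:=Zw$,
 \begin{align}
  \label{eq:opposite}
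  (\alpha_i-\alpha_j)(q_i-q_j)\le0\qquad\text{for all }i,j\in[n].
 \end{align}
 In that case, after ordering the indices so that $q$ is nondecreasing and $\alpha$ is nonincreasing, one can take
 \begin{align}
  \label{eq:hinges}
  C=1,\qquad \ell(u)=\sum_{k\in[n]}(\alpha_k-\alpha_{k+1})(q_k-u)_+,\qquad \alpha_{n+1}:=0.
 \end{align}
 (ii) $\cW_\nu=\{w_a\mid a\in\cA_\nu\}$.

 \noindent
 (iii) For every profile $a$ there is $P_a\in\cB$ with $w_a=Z^\top P_aa$ and $P_a^\top Zw_a=(Zw_a)^\uparrow$.
\end{lemm}

Part (i) is the analogue of the characterization of efficient portfolios in~\cite{Dybvig82,Post03}, and (ii) is in the spirit of the nearest point formulations of classifiers in~\cite{Bennett00,Kanamori12}.
A proof is given in Appendix~\ref{app:proofs}.

The lemma lets us search over profiles and recover an actual loss from \eqref{eq:hinges} afterwards.
The matrix $P_a$ records how $w_a$ ranks the training instances, and is a permutation matrix when no margins are tied.
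It is the side information that we extract from a suboptimal model.

\section{Bounds for All Losses by Suboptimal Models}
\label{sec:main}

This section has three steps.
Theorem~\ref{theo:ball} says what one trained model reveals about all other profiles.
Two lemmas then tell us which models to train, and Theorem~\ref{theo:main} counts them.
Their proofs are in Appendix~\ref{app:proofs}.

\begin{theo}
 \label{theo:ball}
 For any profiles $a$ and $\tilde a$, the model $w_a$ lies in the ball that has the segment from $w_{\tilde a}$ to $Z^\top P_{\tilde a}a$ as a diameter. In particular,
 \begin{align}
  \label{eq:ball}
  \|w_a-w_{\tilde a}\|\le\|Z^\top P_{\tilde a}(a-\tilde a)\|.
 \end{align}
\end{theo}

This is the ball of~\cite[Theorem~1]{Suzuki14} for the convex function $w\mapsto-a^\top(Zw)^\uparrow$.
The benefit of profiles is that a single linear map $Z^\top P_{\tilde a}$ serves all $a$.

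The right side of \eqref{eq:ball} is at most $\|a-\tilde a\|_1$, so one could train on a grid of profiles.
The following grid is a version of Birg\'e's geometric partition for monotone densities~\cite{Birge87}.
A \emph{box} is a set $\{a\mid a^-\le a\le a^+\}$ with $a_i^-<a_i^+$ for all $i$, and its \emph{width} is $\|a^+-a^-\|_1$.

\begin{lemm}
 \label{lemm:boxes}
 For $0<\Delta\le1$, the set $\cA_\nu$ is covered by an explicit list of at most $4^{\lceil8L/\Delta\rceil}$ boxes of width at most $\Delta$.
\end{lemm}

Taking $\Delta=\eps$ costs $\exp O(L/\eps)$ models.
To do better, we use much wider boxes, and let each trained model choose the next ones within its box.

We describe this step abstractly.
Let $\cK\subset\RR^d$ be closed and convex, and let $\tau>0$.
Suppose that each $x\in\cK$ has a positive semidefinite matrix $S_x$ with $\mathrm{tr}\,S_x\le1$.
For an integer budget $B\ge0$, the procedure $\textsf{Expand}(\tilde x,B)$ does the following.
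\begin{enumerate}
 \item Visit $\tilde x$, and compute orthonormal eigenvectors $u_1,\ldots,u_d$ of $S_{\tilde x}$ in decreasing order of eigenvalue.
 \item For every $1\le r\le\min\{B,d\}$ and every $k\in\ZZ^r$ with $\|k\|_1\le3r/2$, project $\tilde x+\tau\sum_{j\le r}k_ju_j$ onto $\cK$, and call \textsf{Expand} on the result with budget $B-r$.
\end{enumerate}

\begin{lemm}
 \label{lemm:cover}
 Suppose that $\cK$ lies within distance $R$ of a point $x_0\in\cK$, and let $B:=\lceil4R^2/(3\tau^2)\rceil$.
 Then $\textsf{\upshape Expand}(x_0,B)$ makes at most $18^B$ visits, and every $x\in\cK$ satisfies
 \begin{align*}
  (x-\tilde x)^\top S_{\tilde x}(x-\tilde x)\le\tau^2
 \end{align*}
 for some visited point $\tilde x$.
\end{lemm}

For constant $S_x$, this bound is the Euclidean case of the dual Sudakov inequality~\cite{Pajor86}.
The lemma shows that it survives when $S_x$ depends on $x$, even discontinuously.
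Algorithm~\ref{alg:main} combines the two lemmas.

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithm}[H]
\caption{Suboptimal Models for All Losses}
\label{alg:main}
\begin{algorithmic}[1]
 \REQUIRE training set, accuracy $\eps$, a polytope of profiles $\cA\subseteq\cA_\nu$
 \ENSURE the set $\cN$ of all models trained in line 4
 \STATE $\Delta\leftarrow L/H$, \ $\tau\leftarrow\eps/\sqrt\Delta$
 \FOR{each box $Q=\{a\mid a^-\le a\le a^+\}$ of Lemma~\ref{lemm:boxes} that meets $\cA$}
 \STATE $D\leftarrow\mathrm{diag}(a^+-a^-)$, \ $\cK\leftarrow D^{-1/2}(Q\cap\cA)$, \ $x_0\leftarrow$ any point of $\cK$
 \STATE Run $\textsf{Expand}(x_0,\lceil4H/3\rceil)$. On visiting $\tilde x$, train $w_{\tilde a}$ for $\tilde a=D^{1/2}\tilde x$ and use
 \[S_{\tilde x}:=\Delta^{-1}D^{1/2}P_{\tilde a}^\top ZZ^\top P_{\tilde a}D^{1/2}.\]
 \ENDFOR
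\end{algorithmic}
\end{algorithm}

\begin{theo}
 \label{theo:main}
 On every training set, Algorithm~\ref{alg:main} trains at most
 \begin{align*}
  \exp\bigl(20\,(L/\eps)^{2/3}\bigr)
 \end{align*}
 models. They belong to $\{w_a\mid a\in\cA\}$, and every member of this set is within distance $\eps$ of one of them.
\end{theo}

\begin{coro}
 \label{coro:bounds}
 Let $\cA=\cA_\nu$. For every $\theta\in\cF$ and every $w\in\cW_\nu$,
 \begin{align*}
  \min_{\tilde w\in\cN}\theta^\top\tilde w-\eps\|\theta\|
  \ \le\ \theta^\top w\ \le\
  \max_{\tilde w\in\cN}\theta^\top\tilde w+\eps\|\theta\|,
 \end{align*}
 and each bound is within $\eps\|\theta\|$ of the best bound valid on $\cW_\nu$.
\end{coro}
\begin{proof}
 Validity follows from Lemma~\ref{lemm:profile}(ii), Theorem~\ref{theo:main} and the Cauchy--Schwarz inequality.
 The last claim holds because $\cN\subseteq\cW_\nu$.
\end{proof}

With $\theta=\phi(x)$ the corollary gives the range of a prediction over all losses, and with a coordinate vector it gives the range of a model coefficient.
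The same $\cN$ works for all $\theta$.

\paragraph{Kernelization}
The algorithm sees the data only through the signed kernel matrix $ZZ^\top$.
Each visit needs two convex quadratic programs (projection and training), one eigendecomposition, and one linear program, which finds $P_{\tilde a}\in\cB$ from $ZZ^\top P\tilde a=q$ and $P^\top q=q^\uparrow$ with $q=Zw_{\tilde a}$.
We treat these standard subroutines as exact.
For the polytopes $\cA$ used in this paper, the running time is then $e^{O(H)}\mathrm{poly}(n)$.

\section{Applications}
\label{sec:applications}

We now consider choosing the loss on a validation set $\{(x_i',y_i')\}_{i\in[n']}$.

\subsection{Loss selection with an approximation guarantee}
\label{subsec:selection}

Let $\cA:=\{a\in\cA_\nu\mid\sum_ia_i=1\}$ and $\cW:=\{w_a\mid a\in\cA\}$.
Up to scale, $\cW$ consists of the solutions of \eqref{eq:problem} in which no instance carries more than a share $1/(\nu n)$ of the total coefficient.
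All its members have norm at least
\begin{align*}
 \rho:=\min\Bigl\{\|Z^\top\alpha\|\ \Big|\ \sum_i\alpha_i=1,\ 0\le\alpha_i\le\frac1{\nu n}\Bigr\}.
\end{align*}
We assume that $\rho>0$.
For separable data we may take $\nu=1/n$; then $\rho$ is the hard margin and no loss is excluded.
Let $E_\gamma(w)$ be the fraction of validation instances with $y_i'\phi(x_i')^\top w\le\gamma\|w\|$, so that $E_0$ is the validation error.

\begin{coro}
 \label{coro:selection}
 Let $0<\gamma\rho\le L^{-1/2}$, and run Algorithm~\ref{alg:main} with $\eps=\gamma\rho$.
 It trains at most $\exp(20(L/(\gamma\rho))^{2/3})$ models, and for every validation set,
 \begin{align*}
  \min_{\cN}E_{-\gamma}\ \le\ \min_{\cW}E_0\ \le\ \min_{\cN}E_0\ \le\ \min_{\cW}E_\gamma.
 \end{align*}
\end{coro}
\begin{proof}
 Each $w\in\cW$ has $\tilde w\in\cN\subseteq\cW$ with $\|w-\tilde w\|\le\gamma\min\{\|w\|,\|\tilde w\|\}$.
 Hence $E_{-\gamma}(\tilde w)\le E_0(w)$ and $E_0(\tilde w)\le E_\gamma(w)$.
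\end{proof}

The first inequality is a computable lower bound on the validation error of all these losses.
The last says that the best trained model competes with all of them, except on instances within margin $\gamma$.

\subsection{Overfitting of the validation set}

Searching over an infinite-dimensional family might overfit the validation set.
We measure this risk by the fat-shattering dimension $\mathrm{fat}_\gamma(\cW_\nu)$.
It is the largest $k$ for which there are $\theta_1,\ldots,\theta_k$ in the unit ball of $\cF$ and $r_1,\ldots,r_k\in\RR$ such that every $s\in\{\pm1\}^k$ has a model $w^s\in\cW_\nu$ with $s_j(\theta_j^\top w^s-r_j)\ge\gamma$ for all $j$.

\begin{theo}
 \label{theo:fat}
 Let $0<\gamma\le1/L$ and $\mu:=\sqrt{L/\gamma}$.
 Every training set has $\mathrm{fat}_\gamma(\cW_\nu)\le310\mu$.
 If $96L\le\mu\le\sqrt n$, some training set has $\mathrm{fat}_\gamma(\cW_\nu)\ge\lfloor\mu/96\rfloor$.
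\end{theo}

The proof is in Appendix~\ref{app:proofs}.
Suppose that the validation instances are i.i.d.\ and independent of the training set.
Bartlett~\cite[Theorem~2]{Bartlett98} showed that, with probability $1-\delta$, each member of a class with $\mathrm{fat}_{\gamma/16}\le d$ has test error at most its fraction of validation margins below $\gamma$, plus $O(\sqrt{(d\log^2n'+\log(1/\delta))/n'})$.
Loss selection therefore needs a validation set of size proportional to $\gamma^{-1/2}$, up to logarithms.
For arbitrary linear classifiers in the unit ball, the corresponding dimension is of order $\gamma^{-2}$.

\section{Worst-Case Training Sets}
\label{sec:lower}

This section shows that the exponent in Theorem~\ref{theo:main} cannot be improved.
Both results come from one family of training sets, constructed in Appendix~\ref{app:proofs}.
These sets use the linear kernel and are separable with margin $1/4$.

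\paragraph{Number of models}
The first bound is unconditional, and the centers of the balls may be arbitrary vectors.

\begin{theo}
 \label{theo:packing}
 If $700L\le H\le\sqrt n$, there is a training set of size $n$ for which at least $e^{H/11200}$ balls of radius $\eps$ are needed to cover $\cW_\nu$.
\end{theo}

In this range, the worst-case metric entropy of $\cW_\nu$ is thus $\Theta((L/\eps)^{2/3})$, uniformly in $n$, $\nu$ and $\eps$.

\paragraph{Running time}
A single prediction takes only $O(1/\eps)$ values at resolution $\eps$, so one might hope to bound it without covering $\cW_\nu$.
Consider the following \emph{reversal problem}.
Given a rational training set, a rational $\theta$ with $\|\theta\|\le1$, and a rational $\eps\le L^{-1/2}$, distinguish between
\begin{center}
 (yes) \ $\theta^\top w>\eps$ for some $w\in\cW_\nu$, \qquad
 (no) \ $\theta^\top w^*_{\ell,C}\le0$ for every loss $\ell$ and every $C>0$.
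\end{center}
Algorithm~\ref{alg:main} solves it by checking whether $\max_{\tilde w\in\cN}\theta^\top\tilde w>0$.

We use the Gap Exponential Time Hypothesis (Gap-ETH)~\cite{Dinur16,Manurangsi17}.
It asserts that, for some $\delta,c_0>0$, no algorithm with running time $O(2^{c_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\delta M$ clauses.

\begin{theo}
 \label{theo:hardness}
 Fix either $\nu=1$ or $\nu=1/n$.
 The reversal problem is NP-hard.
 Under Gap-ETH, there is $c>0$ such that it cannot be solved in time $\exp(c(L/\eps)^{2/3})$ times a polynomial in the input length.
\end{theo}

The theorem also applies to Corollary~\ref{coro:selection} with $\nu=1/n$.
Take $(\theta,+1)$ as the only validation instance and $\gamma=\eps$.
Since $\cW_\nu$ lies in the unit ball, $\min_{\cW}E_\gamma=0$ in case (yes), whereas $\min_{\cW}E_0=1$ in case (no).

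\section{Conclusions}
\label{sec:conclusions}

We determined the exponent of the number of suboptimal models that represent all convex losses.
Under Gap-ETH the same exponent $2/3$ governs the time needed to bound one prediction, while the statistical cost of choosing a loss has the smaller exponent $1/2$.
These are worst-case results with large constants, and we have run no experiments.
Also, the set $\cN$ certifies all losses jointly without telling us which of its members is close to a loss given by a formula.
A practical version would need to answer that question and to prune branches of \textsf{Expand} by their validation error bounds.

\begin{thebibliography}{99}

\bibitem{Ball90}
K.~Ball and A.~Pajor.
The entropy of convex bodies with ``few'' extreme points.
In \emph{Geometry of Banach Spaces}, Cambridge University Press, 1990.

\bibitem{Barratt18}
S.~Barratt and R.~Sharma.
Optimizing for generalization in machine learning with cross-validation gradients.
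arXiv:1805.07072, 2018.

\bibitem{Bartlett98}
P.~L. Bartlett.
The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network.
\emph{IEEE Transactions on Information Theory}, 44, 1998.

\bibitem{Bennett00}
K.~P. Bennett and E.~J. Bredensteiner.
Duality and geometry in SVM classifiers.
In \emph{ICML}, 2000.

\bibitem{Birge87}
L.~Birg\'e.
Estimating a density under order restrictions: nonasymptotic minimax risk.
\emph{Annals of Statistics}, 15, 1987.

\bibitem{Carl97}
B.~Carl.
Metric entropy of convex hulls in Hilbert spaces.
\emph{Bulletin of the London Mathematical Society}, 29, 1997.

\bibitem{Dinur16}
I.~Dinur.
Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover.
ECCC TR16-128, 2016.

\bibitem{Dybvig82}
P.~H. Dybvig and S.~A. Ross.
Portfolio efficient sets.
\emph{Econometrica}, 50, 1982.

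\bibitem{Gilstein83}
C.~Z. Gilstein and E.~E. Leamer.
Robust sets of regression estimates.
\emph{Econometrica}, 51, 1983.

\bibitem{Kanamori12}
T.~Kanamori, A.~Takeda, and T.~Suzuki.
A conjugate property between loss functions and uncertainty sets in classification problems.
arXiv:1204.6583, 2012.

\bibitem{Le26}
T.~Q. Le, A.~T. Nguyen, and V.~A. Nguyen.
Provably data-driven multiple hyper-parameter tuning with structured loss function.
arXiv:2602.02406, 2026.

\bibitem{Manurangsi17}
P.~Manurangsi and P.~Raghavendra.
A birthday repetition theorem and complexity of approximating dense CSPs.
In \emph{ICALP}, 2017.

\bibitem{Ndiaye19}
E.~Ndiaye, T.~Le, O.~Fercoq, J.~Salmon, and I.~Takeuchi.
Safe grid search with optimal complexity.
In \emph{ICML}, 2019. arXiv:1810.05471.

\bibitem{Pajor86}
A.~Pajor and N.~Tomczak-Jaegermann.
Subspaces of small codimension of finite-dimensional Banach spaces.
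\emph{Proceedings of the American Mathematical Society}, 97, 1986.

\bibitem{PY91}
C.~H. Papadimitriou and M.~Yannakakis.
Optimization, approximation, and complexity classes.
\emph{Journal of Computer and System Sciences}, 43, 1991.

\bibitem{Post03}
T.~Post.
Empirical tests for stochastic dominance efficiency.
\emph{Journal of Finance}, 58, 2003.

\bibitem{Sharma26}
D.~Sharma.
Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms.
arXiv:2611.41887, 2026.

\bibitem{Shibagaki15}
A.~Shibagaki, Y.~Suzuki, M.~Karasuyama, and I.~Takeuchi.
Regularization path of cross-validation error lower bounds.
In \emph{NIPS}, 2015. arXiv:1502.02344.

\bibitem{Streeter19}
M.~Streeter.
Learning effective loss functions efficiently.
arXiv:1907.00103, 2019.

\bibitem{Suzuki14}
Y.~Suzuki, K.~Ogawa, Y.~Shinmura, and I.~Takeuchi.
An algorithmic framework for computing validation performance bounds by using suboptimal models.
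arXiv:1402.2148, 2014.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

We use the usual optimality condition for a nearest point: a vector $w\in K_a$ equals $w_a$ if and only if
\begin{align}
 \label{eq:vi}
 \|w\|^2\le w^\top v\qquad\text{for all }v\in K_a.
\end{align}

\begin{proof}[Proof of Lemma~\ref{lemm:profile}]
(i) Condition \eqref{eq:opposite} is necessary because $\partial\ell$ is monotone.
If it holds, sort the indices by increasing $q_i$, breaking ties by decreasing $\alpha_i$.
Then $\alpha$ is nonincreasing, so \eqref{eq:hinges} is a loss.
At $u=q_i$, the function $(q_k-u)_+$ has the subgradient $-1$ if $k\ge i$, and the subgradient $0$ if $k<i$.
Summing gives $-\alpha_i\in\partial\ell(q_i)$.

(ii) Let $w\in\cW_\nu$, let $\alpha$ be a coefficient vector as in the definition of $\cW_\nu$, and let $a\in\cA_\nu$ be $\alpha$ sorted decreasingly.
By \eqref{eq:opposite}, $\|w\|^2=q^\top\alpha=(q^\uparrow)^\top a$.
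Thus \eqref{eq:rearrangement} gives \eqref{eq:vi}, and $w=w_a$.

Conversely, write $w_a=Z^\top\alpha$ with $\alpha=Pa$, and let $q:=Zw_a$.
By \eqref{eq:vi}, $\alpha$ minimizes $q^\top\alpha'$ over $\alpha'\in\cB a$.
Exchanging two entries of $\alpha$ stays in $\cB a$ and hence cannot decrease $q^\top\alpha$, which is \eqref{eq:opposite}.
Moreover $\sum_i\alpha_i=\sum_ia_i$ and $0\le\alpha_i\le a_1$, so $w_a\in\cW_\nu$.

(iii) Write $w_a$ as a convex combination, with positive weights, of vectors $Z^\top\Pi a$ with permutation matrices $\Pi$, and let $q:=Zw_a$.
By \eqref{eq:vi}, each of these $\Pi a$ minimizes $q^\top\alpha'$ over $\cB a$.
By the exchange argument, it is ordered oppositely to $q$.
Sorting as in (i) gives a permutation matrix $\Pi'$ with $\Pi'a=\Pi a$ and $\Pi'^\top q=q^\uparrow$.
Let $P_a$ be the same convex combination of the matrices $\Pi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ball}]
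Let $v:=Z^\top P_{\tilde a}a\in K_a$.
By \eqref{eq:vi}, $w_a^\top(w_a-v)\le0$.
By Lemma~\ref{lemm:profile}(iii), $w_{\tilde a}^\top v=a^\top(Zw_{\tilde a})^\uparrow$.
By \eqref{eq:rearrangement}, this is the minimum of $w_{\tilde a}^\top v'$ over $v'\in K_a$, so $w_{\tilde a}^\top(w_a-v)\ge0$.
Subtracting gives $(w_a-w_{\tilde a})^\top(w_a-v)\le0$, which describes the stated ball.
Its diameter is $\|v-w_{\tilde a}\|=\|Z^\top P_{\tilde a}(a-\tilde a)\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:boxes}]
Put $\eta:=\Delta/8$, $M:=\lceil L/\eta\rceil$, and
\begin{align*}
 s_k:=\nu n\bigl((1+\eta)^k-1\bigr),\qquad v_k:=\frac{(1+\eta)^k-1}{n}\qquad(k\ge0).
\end{align*}
Since $1+\eta\ge2^\eta$, we have $s_M\ge n$ and $v_M\ge1/(\nu n)$.
Also $v_{k+1}=(1+\eta)v_k+\eta/n$.

There are $\binom{2M+1}{M}\le4^M$ integer sequences $M\ge j(0)\ge\cdots\ge j(M)\ge0$.
For each, define step functions by $f^-:=v_{j(k+1)}$ and $f^+:=v_{j(k)+1}$ on $(s_k,s_{k+1}]$, $0\le k<M$, and put $a_i^\pm:=\int_{i-1}^if^\pm$.
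Since $f^-<f^+$, this defines a box.
Our list consists of those boxes whose width is at most $\Delta$.

Given $a\in\cA_\nu$, let $f(s):=a_{\lceil s\rceil}$ for $s\ge0$, where $a_0:=a_1$ and $a_i:=0$ for $i>n$.
Let $j(k)$ be the largest $j\le M$ with $v_j\le f(s_k)$.
Then $f^-\le f\le f^+$, so the corresponding box contains $a$.
On $(s_k,s_{k+1}]$, the recursion for $v_k$ gives
\begin{align*}
 f^+-f^-\le(1+\eta)f(s_k)-(1-\eta)f(s_{k+1})+2\eta/n.
\end{align*}
Let $\delta_k:=s_{k+1}-s_k=\eta\nu n(1+\eta)^k$ and $I:=\sum_{k<M}\delta_kf(s_{k+1})$.
Then $I\le\int f\le1$, and
\begin{align*}
 \sum_{k<M}\delta_kf(s_k)\le\delta_0a_1+(1+\eta)I\le\eta+(1+\eta)I.
\end{align*}
Integrate the term $2\eta/n$ over $(0,n]$, and the remaining nonnegative part over $(0,s_M]$.
The width is then at most $(1+\eta)(\eta+(1+\eta)I)-(1-\eta)I+2\eta\le8\eta=\Delta$, so the box is in the list.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:cover}]
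The number of $k\in\ZZ^r$ with $\|k\|_1\le3r/2$ is at most
$2^{3r/2}\sum_{k\in\ZZ^r}2^{-\|k\|_1}=(3\cdot2^{3/2})^r\le9^r$.
By induction, a call with budget $b$ makes at most
\begin{align*}
 1+\sum_{r=1}^b9^r18^{b-r}=1+18^b-9^b\le18^b
\end{align*}
visits.

Fix $x\in\cK$.
Say that a call $\textsf{Expand}(\tilde x,b)$ is \emph{good} if $\|x-\tilde x\|^2\le\frac34b\tau^2$.
The first call is good.
Take a good call with the smallest budget $b$, put $v:=(x-\tilde x)/\tau$, and suppose that $v^\top S_{\tilde x}v>1$.

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $S_{\tilde x}$, let $\lambda_{d+1}:=0$, and let $p_r:=(u_1^\top v,\ldots,u_r^\top v)\in\RR^r$.
Summation by parts gives
\begin{align*}
 \sum_r(\lambda_r-\lambda_{r+1})\|p_r\|^2
 =v^\top S_{\tilde x}v>1\ge\mathrm{tr}\,S_{\tilde x}
 =\sum_r(\lambda_r-\lambda_{r+1})\,r.
\end{align*}
Hence $\|p_r\|^2>r$ for some $r$, and $r<\|v\|^2\le b$.
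Round each entry of $\sqrt r\,p_r/\|p_r\|$ to the nearest integer to obtain $k\in\ZZ^r$.
Rounding moves this vector by at most $\sqrt r/2$.
Thus $\|k\|_1\le\sqrt r\,\|k\|\le3r/2$, and
\begin{align*}
 \|p_r-k\|^2\le\Bigl(\|p_r\|-\frac{\sqrt r}2\Bigr)^2\le\|p_r\|^2-\frac{3r}4.
\end{align*}
The step indexed by $(r,k)$ therefore reduces the squared distance to $x$ by at least $\frac34r\tau^2$, and projection onto $\cK$ does not increase that distance.
We obtain a good call with budget $b-r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix a box $Q$ that meets $\cA$.
Each column of $Z^\top P_{\tilde a}$ is a convex combination of the $z_i$, so it has norm at most $1$.
Thus $\mathrm{tr}\,S_{\tilde x}\le\Delta^{-1}\mathrm{tr}\,D\le1$.
The squared diameter of $\cK$ is at most $\mathrm{tr}\,D\le\Delta$.
Lemma~\ref{lemm:cover} therefore applies with $R^2=\Delta$, and $R^2/\tau^2=\Delta^2/\eps^2=H$ agrees with the budget in the algorithm.
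For each $a\in Q\cap\cA$, it gives a visited profile $\tilde a\in\cA$ with
\begin{align*}
 \|Z^\top P_{\tilde a}(a-\tilde a)\|^2\le\Delta\tau^2=\eps^2.
\end{align*}
By \eqref{eq:ball}, $\|w_a-w_{\tilde a}\|\le\eps$.
The total number of visits is at most $4^{\lceil8H\rceil}18^{\lceil4H/3\rceil}\le e^{15H+5}\le e^{20H}$.
\end{proof}

\paragraph{The training set of a graph}
Let $G=(V,E)$ be a multigraph without loops.
Replace each edge $\{u,v\}$ by two arcs $uv$ and $vu$; parallel edges give distinct arcs.
Let $\cF$ have an orthonormal basis consisting of $e_0$, one vector $e_v$ per vertex, and one vector $e_{uv}$ per arc.
In the rest of this appendix, $w_0$, $w_v$ and $w_{uv}$ denote coordinates in this basis.
Put
\begin{align*}
 g:=2|V|+6|E|,\qquad\lambda:=\frac L{3g},\qquad\beta:=\frac\lambda{24g}=\frac L{72g^2},
 \qquad N:=\max\Bigl\{1,\frac{\nu n}{8g}\Bigr\},
\end{align*}
and assume that
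\begin{align}
 \label{eq:size}
 L\le3g\qquad\text{and}\qquad n\ge32g^2.
\end{align}
Form a list $\xi_1,\ldots,\xi_g$ that contains
\begin{itemize}
 \item for each arc $uv$, the vector $e_{uv}-e_u+e_v$;
 \item for each vertex $v$, $1+\deg v$ copies of $e_v-\beta e_0$ and as many copies of $e_v+\beta e_0$.
\end{itemize}
For $c\in[g]$, let $t_c:=\frac14+\frac c{4g}$ and $n_c:=\lceil N(1+\lambda)^c\rceil$.
\emph{Group $c$} of the vectors $z_i$ consists of $n_c$ copies of $t_ce_0+\xi_c/4$ and $n_c$ copies of $t_ce_0-\xi_c/4$.

Since $(1+\lambda)^g\le e^{L/3}\le2^{L/2}\le\sqrt{2/\nu}$, the groups contain at most $4gN\sqrt{2/\nu}$ vectors.
This is at most $4g\sqrt{2n}\le n$ if $N=1$, and equals $n\sqrt{\nu/2}\le n$ otherwise.
Add copies of $e_0$ to reach $n$ vectors.
Choose the labels arbitrarily and put $\phi(x_i)=x_i:=y_iz_i$.
Then $\|z_i\|\le1$ and $e_0^\top z_i\ge1/4$ for all $i$.

\begin{lemm}
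 \label{lemm:graph}
 For this training set the following hold.

 \noindent
 (i) For each $s\in\{\pm1\}^V$ there is $h\in[1/32,1/4]$ such that $hp^s\in\cW_\nu$, where
 \begin{align*}
  p^s:=e_0+\beta\sum_vs_ve_v+\beta\sum_{uv}(s_u-s_v)_+e_{uv}.
 \end{align*}
 (ii) For every loss and every $C>0$, the solution $w=w^*_{\ell,C}$ satisfies $w_0\ge0$ and
 $\sum_{uv}w_{uv}\le2\beta w_0\,\mc(G)$.
\end{lemm}

\begin{proof}
(i) Let $d_v$ be the number of edges at $v$ that are cut by $s$.
Define
\begin{align*}
 f_c:=\begin{cases}
  \beta(s_u-s_v)_+ & \text{if }\xi_c=e_{uv}-e_u+e_v,\\
  s_v\beta(1+2d_v)/(1+\deg v) & \text{if }\xi_c=e_v-s_v\beta e_0,\\
  0 & \text{if }\xi_c=e_v+s_v\beta e_0.
 \end{cases}
\end{align*}
In all three cases $|f_c|\le2\beta$, $|\xi_c^\top p^s|\le2\beta$ and $f_c\,\xi_c^\top p^s=0$.
In $\sum_cf_c\xi_c$, the coordinate $v$ receives $s_v\beta(1+2d_v)$ from the vertex vectors and $-2s_v\beta d_v$ from the arcs.
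Hence
\begin{align*}
 \sum_cf_c\xi_c=p^s-(1+\chi)e_0,\qquad\text{where }\ 0\le\chi:=\beta^2\sum_v(1+2d_v)\le\beta^2g\le1.
\end{align*}
Let $b_c:=(8gN)^{-1}(1+\lambda)^{-c}$, so that $\frac1{8g}\le n_cb_c\le\frac1{4g}$.
Then $\omega:=\sum_c2n_cb_ct_c$ lies in $[1/16,1/4]$, and $h:=\omega/(1+\chi)$ lies in $[1/32,1/4]$.
Give the coefficient $b_c\pm2hf_c/n_c$ to each copy of $t_ce_0\pm\xi_c/4$, and the coefficient $0$ to the added copies of $e_0$.
The resulting $\alpha$ satisfies
\begin{align*}
 Z^\top\alpha=\omega e_0+h\sum_cf_c\xi_c=hp^s.
\end{align*}

We check \eqref{eq:opposite}.
Within a group, the coefficients are equal or the margins are equal, because $f_c\,\xi_c^\top p^s=0$.
Next, $2h|f_c|/(n_cb_c)\le8g\beta=\lambda/3$, so the coefficients of group $c$ lie between $(1-\lambda/3)b_c$ and $(1+\lambda/3)b_c$.
Since $\lambda\le1$, we have $(1-\lambda/3)(1+\lambda)\ge1+\lambda/3$.
The coefficients are therefore positive and do not increase from one group to the next.
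The margins of group $c$ lie within $h\beta/2$ of $ht_c$, and $\beta<1/(4g)$, so they increase from one group to the next.
The added copies of $e_0$ have the largest margin and the smallest coefficient.
Thus \eqref{eq:opposite} holds.
Finally, $\sum_i\alpha_i\le1/2$ and $\max_i\alpha_i\le1/(8gN)\le1/(\nu n)$.

(ii) Let $\alpha$ be a coefficient vector of $w$.
We have $w_0\ge0$ because $\alpha\ge0$ and $e_0^\top z_i>0$.
Now let $f_c$ be one quarter of the total coefficient of the copies of $t_ce_0+\xi_c/4$, minus one quarter of that of the copies of $t_ce_0-\xi_c/4$.
Then $w-\sum_cf_c\xi_c$ is a multiple of $e_0$.
Pairing the two kinds of copies and summing \eqref{eq:opposite} gives
\begin{align}
 \label{eq:sign}
 f_c\,\xi_c^\top w\le0\qquad(c\in[g]).
\end{align}
If $\xi_c$ belongs to the arc $uv$, then $f_c=w_{uv}$, and \eqref{eq:sign} says that $w_{uv}$ lies between $0$ and $w_u-w_v$.
For a vertex $v$, let $F_v$ be the sum of $f_c$ over the vectors $\xi_c=e_v\pm\beta e_0$. Then
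\begin{align}
 \label{eq:vertex}
 w_v=F_v-\sum_{\text{arcs }vu}w_{vu}+\sum_{\text{arcs }uv}w_{uv}.
\end{align}

Suppose that $v$ maximizes $w_v$ and that $w_v>\beta w_0$.
Then \eqref{eq:sign} gives $F_v\le0$, $w_{vu}\ge0$ and $w_{uv}\le0$.
So \eqref{eq:vertex} gives $w_v\le0$, a contradiction.
The same argument with reversed signs applies to a minimizing vertex.
Hence $|w_v|\le\beta w_0$ for all $v$, and
\begin{align*}
 \sum_{uv}w_{uv}\le\sum_{\{u,v\}\in E}|w_u-w_v|\le2\beta w_0\,\mc(G),
\end{align*}
because a convex function on a cube is maximized at a corner.
\end{proof}

For the graph with $k$ vertices and no edges we have $g=2k$.
So, if $L\le6k$ and $n\ge128k^2$, Lemma~\ref{lemm:graph}(i) gives for every $s\in\{\pm1\}^k$ a model $w^s\in\cW_\nu$ with
\begin{align}
 \label{eq:cube}
 s_vw^s_v\ge\frac\beta{32}=\frac L{9216\,k^2}\qquad\text{for all }v.
\end{align}
We also use Hoeffding's inequality in the following form: a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$.

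\begin{proof}[Proof of Theorem~\ref{theo:fat}]
For the lower bound, let $k:=\lfloor\mu/96\rfloor$.
Then $k\ge L/2$ and $128k^2\le\mu^2\le n$, and the right side of \eqref{eq:cube} is at least $\gamma$.
The vectors $e_v$ are thus shattered with thresholds $0$.

For the upper bound, let $\theta_1,\ldots,\theta_k$ be shattered with thresholds $r_j$.
Put $\eps:=L^{1/4}\gamma^{3/4}\le L^{-1/2}$, so that $H=\eps^2/\gamma^2=\mu$.
By Theorem~\ref{theo:main}, $\cW_\nu$ is covered by $e^{20\mu}$ balls of radius $\eps$.
Project each ball onto the span of the $\theta_j$, and apply Lemma~\ref{lemm:cover} to it with $R=\eps$, $\tau=\gamma/2$ and the constant matrix $\frac1k\sum_j\theta_j\theta_j^\top$.
This gives at most $e^{20\mu}18^{\lceil16\mu/3\rceil}$ points, such that every $w^s$ satisfies
\begin{align*}
 \frac1k\sum_j\bigl(\theta_j^\top(w^s-\tilde x)\bigr)^2\le\frac{\gamma^2}4
\end{align*}
for one of them, $\tilde x$.
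The sign of $\theta_j^\top\tilde x-r_j$ then equals $s_j$ for all but at most $k/4$ indices $j$.
Each point therefore serves at most a fraction $e^{-k/8}$ of the vectors $s$.
It follows that $k/8\le20\mu+\lceil16\mu/3\rceil\ln18$, and $k\le310\mu$ since $\mu\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:packing}]
Let $k:=\lfloor H/700\rfloor$.
Then $k\ge H/1400\ge L/2$ and $128k^2\le n$.
Greedy selection gives at least $e^{k/8}\ge e^{H/11200}$ sign vectors, any two of which differ in more than $k/4$ places.
By \eqref{eq:cube}, the distance between two of the corresponding models is at least
\begin{align*}
 \frac L{9216\,k^{3/2}}\ge\frac{700^{3/2}}{9216}\,\eps>2\eps.
\end{align*}
No ball of radius $\eps$ contains two of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hardness}]
We first recall the standard reduction to maximum cut (cf.~\cite{PY91}).
Take a 3-CNF formula with $M$ clauses, and let $U$ be the least number of clauses violated by an assignment.
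Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal constraints $(l_1,l_2,y)$ and $(\bar y,l_3,o)$.
Here $y$ is a new variable for each clause, and $o$ is a common new variable, which by symmetry may be taken to be false.
The best choice of $y$ satisfies both constraints if the clause is true, and exactly one otherwise.

Let $G$ have a vertex for each literal and a triangle for each constraint, with loops dropped.
For each variable that occurs $t$ times in the constraints, add $2t$ parallel edges between its two literals; these are $12M$ edges in all.
A triangle contributes $2$ to a cut if its vertices are not all on one side, and $0$ otherwise.
If two complementary literals are on the same side, moving one of them gains $2t$ and loses at most $2t$.
Hence some maximum cut is an assignment, and $\mc(G)=16M-2U$.
Since $|V|\le10M$ and $12M\le|E|\le18M$, we have $72M\le g\le128M$.

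Build the training set of $G$, where $n$ is the least number of the form $2^i-1$ with $n\ge32g^2$.
Then $L\in\{1,i\}$ is an integer and \eqref{eq:size} holds.
The data are rational and computable in polynomial time.
For an integer $1\le j\le M$, put
\begin{align*}
 \theta:=\frac1{\lceil\sqrt g\,\rceil}\Bigl(\sum_{uv}e_{uv}-2\beta(16M-j)e_0\Bigr),
 \qquad
 \eps:=\frac{\beta j}{32\lceil\sqrt g\,\rceil}.
\end{align*}
We have $\|\theta\|^2\le(2|E|+1)/g\le1$.
Also $H^{3/2}=L/\eps=2304\,g^2\lceil\sqrt g\,\rceil/j$, so $H\ge3g\ge L$ and $\eps$ is admissible.

If $U=0$, apply Lemma~\ref{lemm:graph}(i) to a maximum cut $s$.
It gives a model $hp^s\in\cW_\nu$ with $\theta^\top(hp^s)=2\beta hj/\lceil\sqrt g\,\rceil>\eps$.
If $U\ge j$, Lemma~\ref{lemm:graph}(ii) gives $\theta^\top w^*_{\ell,C}\le0$ for all $\ell$ and $C$.

The choice $j=1$ proves NP-hardness.
The choice $j=\lceil\delta M\rceil$ gives $H\le c_\delta M$, where $c_\delta$ depends only on $\delta$.
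For small enough $c$, running time $e^{cH}\mathrm{poly}(M)$ would then contradict Gap-ETH.
\end{proof}

\section{Additional Theoretical Results}
\label{app:additional}

\paragraph{Arbitrary convex losses}
The setting of~\cite{Suzuki14} allows any loss $\ell(y,\phi(x)^\top w)$ that is convex in its second argument, such as the squared loss or a class-weighted loss.
Equivalently, each of the two classes has its own convex function of the margin, which need not be monotone.
Coefficient vectors may now have both signs.
Let $\cW_\nu^{\rm gen}\supseteq\cW_\nu$ be the set of solutions that have a coefficient vector with $\|\alpha\|_1\le1$ and $\|\alpha\|_\infty\le1/(\nu n)$.

\begin{prop}
 One can train at most $e^{190H}$ members of $\cW_\nu^{\rm gen}$ such that every member is within distance $\eps$ of one of them.
\end{prop}

\begin{proof}
Lemma~\ref{lemm:profile}(i) holds for signed $\alpha$ if \eqref{eq:opposite} is required only within each class.
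Indeed, use \eqref{eq:hinges} separately for each class, with its last hinge $(q_k-u)_+$ replaced by the linear function $q_k-u$.
Take as profiles the vectors that satisfy the two norm bounds and are nonincreasing within each class, and restrict $\cB$ to the matrices that are block diagonal with respect to the classes.
The rearrangement and exchange arguments do not depend on signs, and multiplication by $P\in\cB$ increases neither norm.
So Lemma~\ref{lemm:profile}(ii), (iii) and Theorem~\ref{theo:ball} hold with sorting done within classes.

In each class, the positive part of a profile and its reversed negative part belong to $\cA_\nu$ after padding with zeros.
Apply Lemma~\ref{lemm:boxes} with width $\Delta/4$ to these four vectors.
This covers the new profiles by $4^{4\lceil32H\rceil}$ boxes of width at most $\Delta=L/H$.
The proof of Theorem~\ref{theo:main} now gives at most $4^{4\lceil32H\rceil}18^{\lceil4H/3\rceil}\le e^{190H}$ models.
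\end{proof}

Since $\cW_\nu^{\rm gen}$ contains $\cW_\nu$, Theorem~\ref{theo:packing} shows that this exponent is also optimal.

\end{document}
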